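# CONDITIONAL EMPIRICAL PROCESSES BASED ON MULTIVARIATE RANKS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random vector in $\mathbb R^p$ with a density and a finite moment of some positive order. We prove that, at almost every point, its semidiscrete empirical Monge–Kantorovich rank map is asymptotically linear in probability on all small scales of larger order than $n^{-1/p}$. The slope is the derivative of the population rank map. No continuity or boundedness of the density, and no regularity of its support, is needed. As a consequence, Stute's invariance principle for rank-based conditional empirical processes, centered at the conditional mean, extends to vector covariates at almost every point with a continuous conditional distribution function. For bounded $X$ and $p\ge5$ we also obtain the pointwise rate $n^{-1/p}\log n$ for the ranks.

*MSC* 2020 *subject classifications.* Primary 62G30, 60F17; secondary 49Q22, 35J96, 62G15.

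*Key words and phrases.* Multivariate ranks, optimal transport, conditional empirical process, linearized Monge–Ampère equation.

## 1. Introduction and main results.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. random vectors in $\mathbb R^{p+d}$, and put $m(y|x)=\mathbb P(Y\le y\mid X=x)$. For $p=1$, Stute (1986) estimated $m(\cdot|x)$ with weights proportional to $K((F_n(x)-F_n(X_i))/a_n)$, where $F_n$ is the empirical distribution function of the $X_i$. He obtained an invariance principle at almost every $x$ without smoothness conditions on the design. This is possible because local increments of $F_n$ may be replaced by those of the true distribution function $F$, and $F(X)$ is uniform.

His closing remark identifies the obstacle for $p>1$. Ranking each coordinate makes only the marginals uniform, so that the law of $X$ does not drop out. Optimal transport provides a rank map which makes the whole vector uniform, and this map has a sample version. To use it as Stute used $F_n$, one has to know its increments near a given point, on scales that shrink with $n$, for an arbitrary density. That is the main subject of this paper.

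Throughout, the law $\mu$ of $X$ has a Lebesgue density $f$, and
$$\mathbb E|X|^\gamma<\infty\quad\text{for some }\gamma>0.$$
Let $\Omega=[0,1]^p$. By McCann (1995), every probability measure on $\mathbb R^p$ is the image of the uniform law on $\Omega$ under the gradient of a convex function on the interior of $\Omega$, unique up to a constant. Write $\psi$ and $\psi_n$ for the functions belonging to $\mu$ and to the empirical measure $\mu_n$ of $X_1,\dots,X_n$. Their conjugates
$$\varphi(x)=\sup_{u\in\operatorname{int}\Omega}[u\cdot x-\psi(u)],\qquad \varphi_n(x)=\sup_{u\in\operatorname{int}\Omega}[u\cdot x-\psi_n(u)]$$
are convex functions on $\mathbb R^p$ with subgradients in $\Omega$.

The *rank map* is $R=\nabla\varphi$, and $R(X)$ is uniform on $\Omega$. The *empirical rank* $R_n(x)$ is any measurable choice from the subdifferential $\partial\varphi_n(x)$. The cells $\Omega_i=\partial\varphi_n(X_i)$ are convex polytopes of volume $1/n$ which tile $\Omega$, and $\psi_n$ is affine with slope $X_i$ on $\Omega_i$. These are semidiscrete ranks as in Chernozhukov, Galichon, Hallin and Henry (2017) and Ghosal and Sen (2022). For $p=1$ we have $R=F$ and $\partial\varphi_n(x)=[F_n(x-),F_n(x)]$.

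Call $x$ *regular* if, for a positive definite matrix $J=J(x)$,
$$\varphi(x+z)=\varphi(x)+R(x)\cdot z+\tfrac12z\cdot Jz+o(|z|^2).\tag{1}$$
We shall see in Section 4 that $\mu$-almost every point is regular. For $p=1$, regularity means that $F'(x)$ exists and is positive.

**THEOREM 1.** *Let $x$ be regular, and let $a_n\to0$, $a_n'\to0$ and $na_n^p\to\infty$. Then*
$$\sup_{|z|\le a_n'}\ \sup_{u\in\partial\varphi_n(x+z)}\frac{|u-R_n(x)-Jz|}{|z|+a_n}\to0\quad\text{in probability.}\tag{2}$$
*If instead $\liminf na_n^p<\infty$, then (2) fails for $a_n'=a_n$.*

Thus difference quotients of the unsmoothed ranks estimate the derivative of the transport map as soon as the number of observations in the window tends to infinity. The density may be unbounded in every ball, or it may vanish on a dense open set. The proof also bounds the error of the rank itself.

**THEOREM 2.** *Let $X$ be bounded and $p\ge5$. At every regular point,*
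$$|R_n(x)-R(x)|=O_{\mathbb P}(n^{-1/p}\log n).$$

Apart from the logarithm, this is the smallest possible order of the diameter of a single cell $\Omega_i$.

Consistency of transport ranks is due to Chernozhukov et al. (2017), Hallin, del Barrio, Cuesta-Albertos and Matrán (2021) and Ghosal and Sen (2022). Rates under curvature conditions on the potential are given by Ghosal and Sen (2022) and, in integrated loss, by Manole, Balakrishnan, Niles-Weed and Wasserman (2024).

The results closest to Theorem 1 come from regularity theory. De Philippis and Figalli (2013) prove $L^1$ convergence of second derivatives when densities bounded away from zero and infinity converge in $L^1$, which excludes empirical measures. Caffarelli (1990) obtains pointwise second derivative estimates for Hölder densities. Goldman, Huesmann and Otto (2021) reach the microscopic scale for measures that are quantitatively close to Lebesgue measure on every larger scale. The last two methods compare with a constant density and add up the errors over the scales. At a typical point of a general density these errors need not be summable. We therefore compare $\varphi_n$ directly with $\varphi$. To our knowledge, Theorems 1 and 2 have not been obtained before for general densities.

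We now define the conditional process. Let $K$ be a continuous probability density on $\mathbb R^p$ with compact support, mean zero and covariance matrix $\Sigma$. Among the points $u$ with $u+a_n\operatorname{supp}K\subset\Omega$, let $u_n$ be the minimizer of least norm of
$$u\mapsto\int\psi_n(u+a_ns)K(s)\,ds-u\cdot x.\tag{3}$$
This is a smoothed rank of $x$. Put $k_n=na_n^p$ and
$$W_i=a_n^{-p}\int_{\Omega_i}K\Big(\frac{u-u_n}{a_n}\Big)du,$$
$$m_n(y|x)=\sum_{i=1}^nW_i1_{\{Y_i\le y\}},\qquad \bar m_n(y|x)=\sum_{i=1}^nW_i\,m(y|X_i).$$
The weights are nonnegative and sum to one, so $m_n(\cdot|x)$ is a distribution function.

**ASSUMPTION (A).** As $r\to0$,
$$r^{-p}\int_{|z-x|\le r}\sup_y|m(y|z)-m(y|x)|\,\mu(dz)\to0.$$

This holds at $\mu$-almost every $x$ for which $m(\cdot|x)$ is continuous. Indeed, Lebesgue's differentiation theorem applies simultaneously to all $y\in(\mathbb Q\cup\{\pm\infty\})^d$. By monotonicity and continuity, the supremum exceeds the maximum over a suitable finite grid of such $y$ by at most a prescribed $\varepsilon$.

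**THEOREM 3.** *Let $x$ be a regular point satisfying (A), and let $a_n\to0$ and $k_n\to\infty$. Then, uniformly in $y$,*
$$k_n^{1/2}[m_n(y|x)-\bar m_n(y|x)]=k_n^{-1/2}\sum_{i=1}^nK\Big(\frac{R(X_i)-R(x)}{a_n}\Big)\big[1_{\{Y_i\le y\}}-m(y|X_i)\big]+o_{\mathbb P}(1).\tag{4}$$
*This process converges in distribution in $\ell^\infty(\mathbb R^d)$ to a tight centered Gaussian process $Z$ with*
$$\operatorname{cov}(Z(y),Z(y'))=[m(y\wedge y'|x)-m(y|x)m(y'|x)]\int K^2.$$
*Moreover, $\sum W_iX_i=x$ with probability tending to one, and*
$$\max_{W_i>0}|X_i-x|=O_{\mathbb P}(a_n),\qquad a_n^{-2}\sum W_i(X_i-x)(X_i-x)^{\mathsf T}\to J^{-1}\Sigma J^{-1}\quad\text{in probability.}\tag{5}$$

The sum in (4) is a kernel process for the covariates $R(X_i)$, which are exactly uniform on the cube. So Stute's reduction to a uniform design holds asymptotically in every dimension. Our centering is the conditional mean given the design, whereas his Theorem 1 uses a nonrandom smoothed version of $m$.

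For strong approximations when $p=1$, see Horváth and Yandell (1988). Portier (2021) treats Euclidean nearest neighbors in $\mathbb R^p$ and more general function classes, at points where $f$ is continuous and positive.

## 2. Centering at the conditional distribution function.

The point $u_n$ was chosen to put the weighted mean of the covariates at $x$. Such recentering was used for ordinary kernel smoothers by Müller and Song (1993) and Mammen and Marron (1997). Hall, Wolff and Yao (1999) impose the same constraint by reweighting. Here it removes the first-order bias without any smoothness of $f$.

**ASSUMPTION (B).** There are bounded functions $m'(\cdot|x)$ and $m''(\cdot|x)$, vector and matrix valued, such that uniformly in $y$
$$m(y|x+z)=m(y|x)+m'(y|x)\cdot z+\tfrac12z\cdot m''(y|x)z+o(|z|^2).$$

**COROLLARY 4.** *Let $x$ be a regular point satisfying (B). If $k_n\to\infty$ and $na_n^{p+4}\to c\in[0,\infty)$, then in $\ell^\infty(\mathbb R^d)$*
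$$k_n^{1/2}[m_n(\cdot|x)-m(\cdot|x)]\to Z+\tfrac12\sqrt c\,\operatorname{tr}\big(m''(\cdot|x)J^{-1}\Sigma J^{-1}\big)\quad\text{in distribution.}$$

**PROOF.** By (6) below, (B) implies (A). Insert (B) into $\bar m_n$. With probability tending to one the linear term vanishes. By (5), what remains is $\frac12a_n^2\operatorname{tr}(m''J^{-1}\Sigma J^{-1})+o_{\mathbb P}(a_n^2)$, uniformly in $y$. Now apply Theorem 3. □

The case $c>0$ gives the usual second-order rate $n^{-2/(p+4)}$. Suppose that $c=0$, $d=1$ and $m(\cdot|x)$ is continuous, and let $\lambda_\alpha$ be the upper $\alpha$ point of Kolmogorov's distribution. Then
$$m_n(\cdot|x)\pm\lambda_\alpha\Big(k_n^{-1}\int K^2\Big)^{1/2}$$
is a confidence band with limiting coverage $1-\alpha$. Its width involves no unknown quantity.

## 3. Conditional quantiles.

Let $d=1$ and $0<t<1$, and put $\hat y_t=\inf\{y:m_n(y|x)\ge t\}$.

**COROLLARY 5.** *Assume the conditions of Corollary 4 with $c=0$. Suppose that $m(y_t|x)=t$ and that $m(\cdot|x)$ has a derivative $g>0$ at $y_t$. Then*
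$$k_n^{1/2}(\hat y_t-y_t)\to N\Big(0,\ t(1-t)g^{-2}\int K^2\Big)\quad\text{in distribution.}$$

**PROOF.** Fix $v$ and put $y_n=y_t+vk_n^{-1/2}$. The event $\hat y_t\le y_n$ is the event
$$k_n^{1/2}[m_n(y_n|x)-m(y_n|x)]\ge k_n^{1/2}[t-m(y_n|x)].$$
The right side tends to $-vg$. The left side tends in distribution to $Z(y_t)$, because $Z$ is almost surely continuous at $y_t$. □

## 4. Lemmas and proofs.

The difference of two convex potentials satisfies a linear equation whose coefficients may be arbitrarily degenerate. We shall show that this equation nevertheless has a Poincaré inequality on each scale at which the potentials are close to a paraboloid. The difference is then almost harmonic, with an error proportional to its own size plus a sampling error. Such an estimate can be iterated over the scales.

Write $B_r$ for the open ball of radius $r$ about $0$, and put $q(z)=|z|^2/2$. The Monge–Ampère measure of a convex function $\Phi$ is $\mathcal M\Phi(E)=|\partial\Phi(E)|$. For smooth $\Phi$ it has density $\det D^2\Phi$. Locally uniform convergence of convex functions implies vague convergence of these measures; see Figalli (2017, Chapter 2).

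By construction $\mathcal M\varphi=\mu$ and $\mathcal M\varphi_n=\mu_n$. Alexandrov's theorem gives (1), with $J$ nonnegative definite, at Lebesgue-almost every $x$. Rescaling (1) shows that
$$r^{-p}\mu(x+r\,\cdot)\to(\det J)\,dz\quad\text{vaguely as }r\to0.\tag{6}$$
Hence $\det J=f$ almost everywhere, and $\mu$-almost every point is regular.

If $\Phi$ is convex and $|\Phi-q|\le t^2$ on the closed ball of radius $2t$ about $z$, then
$$|u-z|\le2t\quad\text{for all }u\in\partial\Phi(z).\tag{7}$$
Indeed, $2t\,u\cdot e\le\Phi(z+2te)-\Phi(z)\le2t\,z\cdot e+4t^2$ for every unit vector $e$.

In Lemmas 6–10 a *potential* is a $C^\infty$ function on $\mathbb R^p$ with positive definite Hessian, and constants depend only on $p$ unless stated otherwise. We write $\operatorname{cof}M=(\det M)M^{-1}$. The rows of $\operatorname{cof}D^2\Phi$ are divergence free.

**LEMMA 6.** *Let $\Phi$ be a potential and $U=\operatorname{cof}D^2\Phi$. Suppose that $|\Phi-q-\ell|\le r^2$ on $z_0+\bar B_{8r}$ for some affine $\ell$. Then for every smooth $h$*
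$$\inf_{c\in\mathbb R}\int_{z_0+B_r}(h-c)^2\operatorname{tr}U\,dz\le Cr^2\int_{z_0+B_{8r}}U\nabla h\cdot\nabla h\,dz.$$

The theory of this operator in Caffarelli and Gutiérrez (1997), and the Poincaré inequality of Maldonado (2014), use doubling-type conditions on all scales. Lemma 6 involves one scale only. Its first step is the Brascamp–Lieb inequality, which Delalande and Mérigot (2023) used to prove stability of transport potentials.

**PROOF.** We may take $z_0=0$, $r=1$ and $\ell=0$. Let $\mathcal E$ be the integral on the right. Put $S=\{\Phi<3\}$ and $\rho=(3-\Phi)_+$. Then $B_1\subset S\subset B_3$ and $\rho\le4$, while $\rho\ge1$ on $B_1$. By (7), $\nabla\Phi(S)\subset B_5$.

For $|u|\le5$, the minimizer of $\Phi(z)-u\cdot z$ lies within distance $2$ of $u$. So the conjugate $\Psi$ of $\Phi$ is smooth near $\bar B_5$ and satisfies $|\Psi-q|\le1$ on $B_5$. Also $S\subset\nabla\Psi(B_5)\subset B_8$.

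Let $\pi$ be the probability measure on $B_5$ with density proportional to $e^{-\Psi}$. The inequality of Brascamp and Lieb (1976) states that
$$\operatorname{var}_\pi g\le\int(D^2\Psi)^{-1}\nabla g\cdot\nabla g\,d\pi;$$
see Kolesnikov and Milman (2017) for the version on convex domains. Take $g=h\circ\nabla\Psi$ and substitute $u=\nabla\Phi(z)$. The density of $\pi$ lies between two positive constants. After subtracting a constant from $h$, we therefore get
$$\int_Sh^2\det D^2\Phi\,dz\le C\mathcal E.$$

Next put $I_1=\int_Sh^2U\nabla\Phi\cdot\nabla\Phi$. The field $\rho h^2U\nabla\Phi$ is Lipschitz with compact support, and $\operatorname{div}(U\nabla\Phi)=p\det D^2\Phi$. Integrating its divergence gives
$$I_1=2\int\rho h\,U\nabla\Phi\cdot\nabla h+p\int\rho h^2\det D^2\Phi\le8(I_1\mathcal E)^{1/2}+C\mathcal E.$$
Hence $I_1\le C\mathcal E$.

Finally put $I_2=\int(\rho h)^2\operatorname{tr}U$. We have $\operatorname{div}(Uz)=\operatorname{tr}U$, and $Uz\cdot z\le9\operatorname{tr}U$ on $S$. Therefore
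$$I_2=-2\int\rho h\,Uz\cdot\nabla(\rho h)\le6I_2^{1/2}(32\mathcal E+2I_1)^{1/2}.$$
Thus $I_2\le C\mathcal E$, which proves the lemma. □

For two potentials $\Phi_0,\Phi_1$ put $w=\Phi_1-\Phi_0$, $\Phi_t=\Phi_0+tw$ and
$$A=\int_0^1\operatorname{cof}D^2\Phi_t\,dt,\qquad d\sigma=\operatorname{tr}A\,dz.$$
The matrix $A$ is positive definite with divergence-free rows. Differentiating $\det D^2\Phi_t$ in $t$ shows that, for every affine $\ell$,
$$\operatorname{div}(A\nabla(w-\ell))=\operatorname{tr}(AD^2w)=\det D^2\Phi_1-\det D^2\Phi_0.\tag{8}$$
For a unit vector $e$, the number $e\cdot(\operatorname{cof}M)e$ is the determinant of the quadratic form $M$ restricted to $e^\perp$. Hence $\operatorname{cof}$ is monotone on positive definite matrices, and
$$2^{-p}\operatorname{cof}D^2\Phi_{1/2}\le A\le2^p\operatorname{cof}D^2\Phi_{1/2},\qquad A\ge p^{-1}\operatorname{cof}D^2\Phi_0.\tag{9}$$
In particular, Lemma 6 holds with $A$ in place of $U$ whenever $\Phi_{1/2}$ satisfies its hypothesis.

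Let $\mathcal C$ be the class of functions $\zeta$ on $\mathbb R^p$ which vanish outside $B_1$ and for which $\zeta+q$ is convex. Restriction to lines shows that they are 2-Lipschitz, and hence bounded by $2$. With $\ell$ ranging over affine functions, define
$$\|g\|_r=r^{-2}\inf_\ell\sup_{B_{2r}}|g-\ell|,\qquad H(r)=r^{-p-4}\inf_\ell\int_{B_r}(w-\ell)^2d\sigma,$$
$$D(r)=r^{-p}\sup_{\zeta\in\mathcal C}\Big|\int\zeta(z/r)\,d(\mathcal M\Phi_1-\mathcal M\Phi_0)\Big|.$$
The quantities $\|\Phi_i-q\|_r$, $H(r)$ and $D(r)$ do not change when affine functions are added to the potentials. Replacing $\Phi_i(z)$ by $r^{-2}\Phi_i(rz)$ reduces them to the case $r=1$. Call the pair *$\varepsilon$-close at scale $r$* if $\|\Phi_i-q\|_r\le\varepsilon$ for $i=0,1$.

**LEMMA 7.** *If $\Phi_0,\Phi_1\to q$ uniformly on $B_2$ along a sequence of pairs, then $\int gA\,dz\to(\int g\,dz)I$ for every Riemann integrable $g$ with compact support in $B_2$. Consequently there is an $\varepsilon_0\in(0,1)$ such that every pair which is $\varepsilon_0$-close at scale $r$ satisfies*
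$$\sigma(B_r)\le Cr^p,\qquad \sup_{B_r}\ell^2\le Cr^{-p}\int_{B_r}\ell^2d\sigma\quad\text{for all affine }\ell.\tag{10}$$

**PROOF.** For a unit vector $e$ we have $e\cdot(\operatorname{cof}M)e=\det(M+ee^{\mathsf T})-\det M$. Apply the continuity of $\mathcal M$ to $\Phi_t$ and to $\Phi_t+(e\cdot z)^2/2$. It follows that $e\cdot(\operatorname{cof}D^2\Phi_t)e\,dz\to dz$ vaguely on $B_2$ for each $t$. The density is a polynomial of degree less than $p$ in $t$, so the same holds for $e\cdot Ae\,dz$.

These measures are positive, and the convergence therefore extends to Riemann integrable $g$. Polarization gives the first assertion. In particular, the Gram matrix of $1,z_1,\dots,z_p$ in $L^2(B_1,\sigma)$ converges to a fixed positive definite matrix. This gives (10). □

The next lemma follows the compactness method of Avellaneda and Lin (1987). Its right side contains no term measuring the roughness of $\mathcal M\Phi_0$.

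**LEMMA 8.** *There is a constant $C_0\ge1$ with the following property. For each $\theta\in(0,1/8)$ there is an $\varepsilon\in(0,\varepsilon_0]$ such that every pair which is $\varepsilon$-close at scale $r$ satisfies*
$$H(\theta r)\le C_0H(r)+D(r)/\varepsilon.$$

**PROOF.** The constant $C_0$ will be fixed at the end. Suppose that the assertion fails for some $\theta$. After rescaling and subtracting affine functions, we obtain pairs $\Phi_{0j},\Phi_{1j}$ tending to $q$ uniformly on $B_2$, with
$$H_j(\theta)>C_0H_j(1)+jD_j(1).\tag{11}$$
Put $\lambda_j^2=H_j(1)$. Since $H_j(\theta)\le\theta^{-p-4}\lambda_j^2$, we have $\lambda_j>0$ and $D_j(1)=o(\lambda_j^2)$. By (10), $\lambda_j\to0$, and the affine minimizers $\ell_j$ in $H_j(1)$ tend to zero. Set $h_j=(w_j-\ell_j)/\lambda_j$, so that $\int_{B_1}h_j^2d\sigma_j=1$.

We first bound the energy of $h_j$. Choose $\eta\in C_c^\infty(B_1)$ equal to one on $B_{3/4}$. The potentials are convex and uniformly Lipschitz on $B_1$. Hence the Hessians of $\eta^2(\Phi_{1j}-\ell_j)$ and $\eta^2\Phi_{0j}$ are uniformly bounded below, and both functions belong to a fixed multiple of $\mathcal C$. By (8),
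$$\Big|\int\eta^2h_j\operatorname{div}(A_j\nabla h_j)\Big|\le CD_j(1)/\lambda_j^2\to0.$$
Integration by parts and the Cauchy–Schwarz inequality yield
$$\int_{B_{3/4}}A_j\nabla h_j\cdot\nabla h_j\le4\int h_j^2|\nabla\eta|^2d\sigma_j+o(1)\le C.\tag{12}$$

For $g\in C_c(B_1)$ we have $|\int gh_j\,d\sigma_j|^2\le\int g^2d\sigma_j\to p\int g^2dz$. Along a subsequence, therefore, $\int gh_j\,d\sigma_j\to p\int gh\,dz$ for all such $g$, where $p\int_{B_1}h^2\le1$. The same bound and Lemma 7 extend this convergence to indicators of cubes with closure in $B_1$.

Fix $\delta<1/40$ and consider those cubes $P$ of a grid with cell diameter $\delta$ which meet $B_{1/2}$. Let $h^\delta$ equal the Lebesgue mean of $h$ on each $P$. The $\sigma_j$-mean of $h_j$ on $P$ converges to this value. For large $j$, Lemma 6 applies with radius $\delta$ at the center of every $P$. The enlarged balls lie in $B_{3/4}$ and have bounded overlap. Summing over $P$ and using (12), we obtain
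$$\limsup_j\int_{B_{1/2}}(h_j-h^\delta)^2d\sigma_j\le C\delta^2.\tag{13}$$

Now let $\zeta\in C_c^\infty(B_{1/2})$. Two integrations by parts and (8) give
$$\int h_j\operatorname{tr}(A_jD^2\zeta)=\int\zeta\operatorname{div}(A_j\nabla h_j)=O(D_j(1)/\lambda_j)\to0.$$
Since $|\operatorname{tr}(A_jD^2\zeta)|\le C_\zeta\operatorname{tr}A_j$, (13) and Lemma 7 imply that $|\int h^\delta\Delta\zeta|\le C_\zeta'\delta$. As $\delta\to0$, $h^\delta\to h$ in $L^2(B_{1/2})$. Hence $h$ is harmonic in $B_{1/2}$.

By the interior estimates for harmonic functions, the affine Taylor polynomial $\ell$ of $h$ at $0$ satisfies $|h-\ell|\le C|z|^2$ on $B_{1/4}$. Use (13) and Lemma 7 once more, and let $\delta\to0$. This gives
$$\limsup_j\frac{H_j(\theta)}{\lambda_j^2}\le p\,\theta^{-p-4}\int_{B_\theta}(h-\ell)^2dz\le C',$$
where $C'$ does not depend on $\theta$. With $C_0=C'+1$ this contradicts (11). □

**LEMMA 9.** *For $\theta\in(0,1/8)$ and $\tau>0$ there is a $\kappa\in(0,\tau]$ such that*
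$$\|\Phi_1-q\|_r\le1,\qquad\|\Phi_0-q\|_r\le\kappa,\qquad H(r)\le\kappa$$
*together imply $\|\Phi_1-q\|_{\theta r}\le\tau$.*

**PROOF.** Otherwise take counterexamples with $r=1$ and $\kappa\to0$. After subtracting affine functions, $\Phi_{0j}\to q$ uniformly on $B_2$, and the $\Phi_{1j}$ are uniformly bounded there. By convexity, a subsequence of the latter converges uniformly on $B_1$, to $\Phi$ say. By (9) there are affine $\ell_j$ with
$$\int_{B_1}(w_j-\ell_j)^2\operatorname{tr}\operatorname{cof}D^2\Phi_{0j}\,dz\to0.$$
Apply Lemma 7 to the pairs $(\Phi_{0j},\Phi_{0j})$. It shows first that the $\ell_j$ are bounded. It then shows that any limit point $\ell$ satisfies $\int_{B_1}(\Phi-q-\ell)^2dz=0$. Hence $\|\Phi_{1j}-q\|_\theta\to0$ along the subsequence, a contradiction. □

To start the iteration we use a truncated form of the Monge–Ampère energy identity; compare Berman (2021).

**LEMMA 10.** *Suppose that $\Phi_0,\Phi_1$ have bounded gradients and that $w(z)=o(|z|)$ at infinity. Let $T:\mathbb R\to\mathbb R$ be smooth, bounded and nondecreasing. Then*
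$$\int T'(w)A\nabla w\cdot\nabla w\,dz\le\Big|\int T(w)\,d(\mathcal M\Phi_1-\mathcal M\Phi_0)\Big|.$$

**PROOF.** We have $L^{-1}\operatorname{tr}\operatorname{cof}M\le\det(M+I/L)$. The integral of $\det(D^2\Phi_t+I/L)$ over $B_L$ is the volume of the image of $B_L$ under $z\mapsto\nabla\Phi_t(z)+z/L$. This is bounded in $L$ and $t$. Hence $\sigma(B_L)=O(L)$.

Choose $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $\chi_L(z)=\chi(z/L)$ and $V(t)=\int_0^tT$. By (8) and integration by parts,
$$\int\chi_LT'(w)A\nabla w\cdot\nabla w=-\int\chi_LT(w)\,d(\mathcal M\Phi_1-\mathcal M\Phi_0)+\int V(w)\operatorname{tr}(AD^2\chi_L).$$
The last term is $o(L)\,L^{-2}\,O(L)=o(1)$. Both Monge–Ampère measures are finite. Let $L\to\infty$ and use Fatou's lemma on the left. □

We return to the sample. In Lemma 11 and in the proofs of (2) and Theorem 2, we replace $\varphi(z)$ by $\varphi(x+J^{-1/2}z)$, and transform $\varphi_n$ and the observations accordingly. Then $x=0$ and $J=I$, and $\mathcal M\varphi,\mathcal M\varphi_n$ are the same constant multiple of $\mu,\mu_n$. We also arrange that $\varphi_n(0)=\varphi(0)=0$. From now on constants may depend on $\mu$ and $x$. By (1) and (6), $\|\varphi-q\|_r\to0$ as $r\to0$, and $\mu(B_r)\le Cr^p$.

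The functions $\varphi,\varphi_n$ have a common Lipschitz constant $\Lambda$. By its definition, each of them differs by $o(|z|)$ from the support function of the transformed cube. Furthermore,
$$\varphi_n\to\varphi\quad\text{locally uniformly, almost surely.}\tag{14}$$
To see this, argue in the original coordinates. Almost surely $\mu_n\to\mu$ weakly. Any limit point of the equi-Lipschitz sequence $\varphi_n$ then has Monge–Ampère measure $\mu$ and subgradients in $\Omega$. The gradient of its conjugate therefore carries the uniform law on $\Omega$ to $\mu$, and McCann's uniqueness theorem identifies the limit.

Fix $\varrho\ge1$, with $\operatorname{supp}\mu\subset B_\varrho$ if $X$ is bounded. Fix a smooth, bounded, nondecreasing Lipschitz function $T$ with $T(t)=t$ for $|t|\le2\Lambda\varrho+1$. Put
$$\Delta_n=\Big|\int T(\varphi_n-\varphi)\,d(\mathcal M\varphi_n-\mathcal M\varphi)\Big|,$$
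and let $D_n(r)$ be $D(r)$ computed for $\varphi$ and $\varphi_n$.

**LEMMA 11.** *There is a $b\in(0,1]$ such that*
$$\mathbb E\Delta_n\le Cn^{-b},\qquad\mathbb ED_n(r)\le C(nr^p)^{-b}\quad\text{for }n^{-1/p}\le r\le1.$$
*If $X$ is bounded and $p\ge5$, one may take $b=2/p$.*

**PROOF.** For any $N$ disjoint sets $P$ with union $E$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_P|\mu_n(P)-\mu(P)|\le(N\mu(E)/n)^{1/2}.$$
The functions $T(\varphi_n-\varphi)$ are uniformly bounded and uniformly Lipschitz. Dividing $B_L$ into $O(L^{2p})$ sets of diameter at most $1/L$ gives
$$\mathbb E\Delta_n\le C(L^{-\gamma}+L^{-1}+L^pn^{-1/2}).$$
Dividing $B_r$ into $O(L^p)$ sets of diameter at most $r/L$ gives
$$\mathbb ED_n(r)\le C(L^{-1}+L^{p/2}(nr^p)^{-1/2}).$$
Take $L$ to be a small power of $n$ and of $nr^p$, respectively.

For the last assertion, recall that uniformly bounded, uniformly Lipschitz convex functions on a ball have sup-norm entropy $O(s^{-p/2})$ at radius $s$ (Bronshtein, 1976). By Dudley's entropy bound, the expected maximal deviation of an average of $j$ i.i.d. observations over this class is at most
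$$C\inf_{0<t\le1}\Big(t+j^{-1/2}\int_t^1s^{-p/4}ds\Big)\le Cj^{-2/p}.$$
This bounds $\mathbb E\Delta_n$, since $T(\varphi_n-\varphi)=\varphi_n-\varphi$ on $B_\varrho$.

For $D_n(r)$, write $\zeta=(\zeta+q)-q$ and condition on the number $\nu$ of observations in $B_r$. We get
$$nr^p\,\mathbb ED_n(r)\le C\,\mathbb E\nu^{1-2/p}+C\,\mathbb E|\nu-\mathbb E\nu|\le C(nr^p)^{1-2/p}.\qquad\square$$

**PROOF OF THEOREM 1.** The constants are chosen in the following order. Take $b$ from Lemma 11, then $\theta<1/8$ with $C_0\theta^{pb}\le1/2$, and then $\varepsilon$ from Lemma 8. Let $0<\tau<\min(\varepsilon,\theta^2/4)$ be arbitrary, and take $\kappa$ from Lemma 9. Finally choose $r_0\le1/8$ so that $\|\varphi-q\|_r\le\kappa/100$ for all $r\le8r_0$.

Put $r_i=\theta^ir_0$, and let $N$ be the largest integer with $r_{N+1}\ge a_n$. With a constant $C_1=C_1(p,r_0)$ to be specified, define
$$G_0=C_1(\Delta_n+n^{-1}),\qquad G_{i+1}=C_0G_i+(D_n(r_i)+n^{-1})/\varepsilon.$$
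This sequence is increasing. By Lemma 11, the numbers $g_i=(nr_i^p)^b\,\mathbb EG_i$ satisfy $g_0\le C$ and $g_{i+1}\le g_i/2+C$. Thus, with $C$ independent of $n$ and $i$,
$$\mathbb EG_i\le C(nr_i^p)^{-b},\qquad0\le i\le N.\tag{15}$$
By (14), (15) and $na_n^p\to\infty$, the event
$$\mathcal A_n=\Big\{G_N\le\kappa,\ \sup_{B_2}|\varphi_n-\varphi|\le\kappa r_0^2/100\Big\}$$
has probability tending to one. Fix a sample in $\mathcal A_n$.

Let $\Phi_0$ and $\Phi_1$ be the convolutions of $\varphi$ and $\varphi_n$ with the $N(0,\delta^2I)$ density. Their Hessians are positive definite, because every second directional derivative of $\varphi$ or $\varphi_n$ is a nonzero positive measure. They satisfy the hypotheses of Lemma 10.

As $\delta\to0$ these potentials converge uniformly on $\mathbb R^p$. Their Monge–Ampère measures converge vaguely. The total masses do not exceed those of the limits, since all gradients lie in the transformed cube, so the convergence is weak. Also, $\mathcal C$ is totally bounded in the sup norm. For all sufficiently small $\delta$ we therefore have:

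(i) $\|\Phi_0-q\|_{r_i}\le\kappa$ and $D(r_i)\le D_n(r_i)+n^{-1}$ for $0\le i\le N$;

(ii) $\|\Phi_1-q\|_{r_0}\le\kappa$, and $\Phi_{1/2}$ satisfies the hypothesis of Lemma 6 with $z_0=0$ and $r=r_0$;

(iii) $T'(w)=1$ on $B_1$, and $|\int T(w)\,d(\mathcal M\Phi_1-\mathcal M\Phi_0)|\le\Delta_n+n^{-1}$.

Lemmas 6 and 10 now give
$$H(r_0)\le r_0^{-p-4}\inf_c\int_{B_{r_0}}(w-c)^2d\sigma\le Cr_0^{-p-2}(\Delta_n+n^{-1})=G_0,\tag{16}$$
which specifies $C_1$.

Suppose that for some $i\le N$
$$\|\Phi_1-q\|_{r_i}\le\tau,\qquad H(r_i)\le G_i.\tag{17}$$
By (i), the pair is $\varepsilon$-close at scale $r_i$, so Lemma 8 gives $H(r_{i+1})\le G_{i+1}$. Since $G_i\le\kappa$, Lemma 9 gives $\|\Phi_1-q\|_{r_{i+1}}\le\tau$. By (ii) and (16), (17) holds for $i=0$. It thus holds for all $i\le N+1$.

Let $\delta\to0$. Since $\|g\|_s\le(r/s)^2\|g\|_r$ for $s\le r$, we have shown that on $\mathcal A_n$
$$\|\varphi_n-q\|_s\le\tau/\theta^2\quad\text{for all }a_n\le s\le r_1.$$
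For $|z|\le a_n'$ and large $n$, take $s=|z|+a_n$. Subtract the best affine approximation of $\varphi_n-q$ on $B_{2s}$, and apply (7) at $z$ and at $0$ with $t=s\sqrt\tau/\theta<s/2$. It follows that
$$|u-R_n(0)-z|\le4s\sqrt\tau/\theta\quad\text{for all }u\in\partial\varphi_n(z).$$
As $\tau$ is arbitrary and $\theta$ does not depend on it, (2) follows.

For the converse, return to the original coordinates and put
$$\tilde\varphi_n(z)=a_n^{-2}[\varphi_n(x+a_nz)-\varphi_n(x)-a_nR_n(x)\cdot z].\tag{18}$$
If (2) holds with $a_n'=a_n$, then $\tilde\varphi_n\to z\cdot Jz/2$ uniformly on $B_1$ in probability. Consequently $\mathcal M\tilde\varphi_n(B_1)>0$ with probability tending to one. But this mass equals $a_n^{-p}\mu_n(x+B_{a_n})$, which vanishes with probability at least $(1-Ca_n^p)^n$. Hence $na_n^p\to\infty$. □

**PROOF OF THEOREM 2.** Use the preceding construction with $b=2/p$, $a_n=n^{-1/p}\log n$ and one fixed admissible $\tau$. Then $N=O(\log n)$ and $r_N\le\theta^{-2}a_n$. By (15), $\mathbb E\,r_iG_i^{1/2}\le Cn^{-1/p}$. Hence
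$$S_n:=r_N+\sum_{i=0}^Nr_iG_i^{1/2}=O_{\mathbb P}(n^{-1/p}\log n).$$

Work on $\mathcal A_n$ with $\delta$ small, and let $\ell_i$ be the minimizer in $H(r_i)$. For any affine $\ell$, the function $\ell_i-\ell$ is the orthogonal projection of $w-\ell$ onto the affine functions in $L^2(B_{r_i},\sigma)$. So (10) gives
$$r_i|\nabla\ell_i-\nabla\ell|\le C\Big(r_i^{-p}\int_{B_{r_i}}(w-\ell)^2d\sigma\Big)^{1/2},\qquad i\le N.$$

We use this three times. For $i=0$ and constant $\ell$, (16) gives $|\nabla\ell_0|\le Cr_0G_0^{1/2}$. For $\ell=\ell_{i-1}$, (17) gives $|\nabla\ell_i-\nabla\ell_{i-1}|\le Cr_{i-1}G_{i-1}^{1/2}$. Finally, by (i) and (17) there is an affine $\ell$ with $|w-\ell|\le2r_N^2$ on $B_{2r_N}$, and for this $\ell$ we get $|\nabla\ell_N-\nabla\ell|\le Cr_N$.

Altogether $|\nabla\ell|\le CS_n$. Therefore $|w(r_Ne)-w(0)|\le Cr_NS_n$ for every unit vector $e$. Letting $\delta\to0$, the same bound holds for $\varphi_n-\varphi$. By convexity and (1),
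$$r_NR_n(0)\cdot e\le\varphi_n(r_Ne)\le\varphi(r_Ne)+Cr_NS_n\le r_NR(0)\cdot e+C'r_NS_n.$$
Thus $|R_n(0)-R(0)|\le C'S_n$ on $\mathcal A_n$. □

**PROOF OF THEOREM 3.** We use the original coordinates. By Theorem 1 with $a_n'=a_n^{1/2}$, the functions (18) and their subgradients converge to $z\cdot Jz/2$ and $Jz$, locally uniformly in probability. It suffices to prove the assertions along a further subsequence of any subsequence. We may therefore treat such convergence as almost sure.

By concavity, the maximizers of $s\cdot z-\tilde\varphi_n(z)$ converge to $J^{-1}s$, uniformly for bounded $s$. So the conjugates $\tilde\psi_n$ of $\tilde\varphi_n$ converge locally uniformly to $s\cdot J^{-1}s/2$. In particular, for each bounded set of $s$, the points $R_n(x)+a_ns$ eventually lie in $\Omega$.

In the variable $t=(u-R_n(x))/a_n$, the function (3) equals $a_n^2\int\tilde\psi_n(t+s)K(s)\,ds$ plus a constant. Since $K$ has mean zero, the integral converges locally uniformly to $t\cdot J^{-1}t/2$ plus a constant. By convexity, $u_n=R_n(x)+o(a_n)$, and $u_n$ is eventually an interior minimizer. The gradient of (3) at $u_n$ is $\sum W_iX_i-x$, which must then vanish.

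If $u\in\Omega_i$, then $(X_i-x)/a_n$ is a maximizer as above for $s=(u-R_n(x))/a_n$. Hence
$$\sup\big\{|a_n^{-1}(X_i-x)-J^{-1}s|:\ i\le n,\ s\in\operatorname{supp}K,\ u_n+a_ns\in\Omega_i\big\}\to0.$$
By the definition of the weights, it follows that for every continuous $g$
$$\sum W_i\,g\Big(\frac{X_i-x}{a_n}\Big)\to\int g(J^{-1}s)K(s)\,ds.\tag{19}$$
These two relations prove (5).

Choose $M$ with $J^{-1}\operatorname{supp}K\subset B_{M-1}$, and put $I_n=\{i\le n:|X_i-x|\le Ma_n\}$. Eventually $W_i=0$ for $i\notin I_n$. The number $k_nW_i$ is the average of $K((u-u_n)/a_n)$ over $\Omega_i$. Thus $k_nW_i\le\sup K$. Since $K$ is uniformly continuous, Theorem 1 gives
$$\max_{i\in I_n}\Big|k_nW_i-K\Big(\frac{J(X_i-x)}{a_n}\Big)\Big|\to0.\tag{20}$$

The same reasoning applies to $\varphi$, by (1). So the weights $W_i^0=k_n^{-1}K((R(X_i)-R(x))/a_n)$ eventually vanish outside $I_n$ and also satisfy (20). By (6), $\#I_n=O_{\mathbb P}(k_n)$. Hence $k_n\sum(W_i-W_i^0)^2\to0$ in probability.

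Given the design, the $Y_i$ are independent with distribution functions $m(\cdot|X_i)$. Lower orthants form a Vapnik–Červonenkis class. Symmetrization and the entropy bound therefore give, for coefficients $c_i$ depending only on the design,
$$\mathbb E\Big[\sup_y\Big|\sum c_i\big(1_{\{Y_i\le y\}}-m(y|X_i)\big)\Big|\ \Big|\ X_1,\dots,X_n\Big]\le C_d\Big(\sum c_i^2\Big)^{1/2};$$
see van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6). With $c_i=k_n^{1/2}(W_i-W_i^0)$ this proves (4).

Finally take $c_i=k_n^{1/2}W_i$. Then $\max c_i\to0$, and $\sum c_i^2\to\int K^2$ by (19) and (20). With probability tending to one,
$$\sum c_i^2\sup_y|m(y|X_i)-m(y|x)|\le\frac C{k_n}\sum_{i\in I_n}\sup_y|m(y|X_i)-m(y|x)|.\tag{21}$$
The expectation of the right side tends to zero by (A). Along a further subsequence, the left side tends to zero almost surely.

We now apply, conditionally on the design, the central limit theorem for independent processes in van der Vaart and Wellner (1996, Theorem 2.11.1). As semimetric we take the $L^2(m(\cdot|x))$ distance between indicators of orthants, which is totally bounded. That theorem requires a Lindeberg condition, a random entropy condition, asymptotic equicontinuity of the summed second moments of increments, and convergence of the covariances. The first holds because $\max c_i\to0$. The second follows from the Vapnik–Červonenkis property and the boundedness of $\sum c_i^2$. The last two follow from (21) and $\sum c_i^2\to\int K^2$.

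The conditional limit is $Z$. It does not depend on the design points, so it is also the unconditional limit. □

## 5. Concluding remark.

In the proof of (2), independence and the moment condition enter only through (14) and Lemma 11. The rest is a deterministic stability argument for the second derivative of a convex function at one point. Theorem 1 covers every dimension, but we have obtained the rate of Theorem 2 only for $p\ge5$, and we do not know whether its logarithm is needed. Ranks defined by assigning the sample to a finite grid, rather than to cells of the cube, have not been treated here.
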